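# THE ATTAINABLE UNIFORM RISKS OF A REGRESSION ESTIMATE ON ALL SUBSETS OF A CUBE

Claude

*Autonomous unpublished manuscript*

## Summary

A regression function in a known Hölder ball of order $s$ is to be estimated from a random design in $\mathbb R^d$. A positive lower bound on the design density and upper bounds on the regression function and the conditional variance are given. Every estimate has a maximal sup-norm risk on each subset of the unit cube. We determine which assignments of risks to subsets are attainable, with a uniform error $o((\log n/n)^{s/(2s+d)})$. It follows that an estimate which is asymptotically minimax on the cube can have mean square error of the optimal order at every point of a set $E$ if and only if $E$ is a countable union of sets of upper box dimension at most $2^{-d/s}d$. The attainable bounds that depend only on dimension are also characterized. Retracted kernel estimates are shown to lose a power of $n$ on every set of positive box dimension.

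*Key words and phrases:* Regression curve, retraction, pointwise and uniform risk, exact constant, complete class, box dimension, packing dimension.

## 1. Introduction

An estimated regression curve usually serves several purposes. One user needs a prediction at a single value of the regressor, another along a curve, and a third over a whole region. It is therefore natural to judge an estimate $T$ of $r(x)=\mathrm E(Y\mid X=x)$ by the quantities $\mathrm E\sup_{x\in B}|T(x)-r(x)|$ for all sets $B$ at once.

Singh and Ahmad [13] take this view for a ratio of kernel estimates retracted to a bounded interval. They assume only second moments and, with a known bound on $r$, obtain mean square error $O(n^{-2s/(2s+1)})$ at each point. Their Theorem 4.2 states that the same estimate has expected uniform error $O(n^{-s/(2s+1)})$ on any set $B$ on which their regularity conditions hold. When $B$ is an interval, this cannot hold uniformly over a smoothness class, since Stone [14] showed that a logarithmic factor is necessary. We ask for the best statement of this kind that is true for maximal risks.

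For one interval and normal errors, the exact minimax constant is due to Korostelev [11] and Donoho [6]. Bertin [1] and Gaïffas [9] treated random designs, and [9] also gives lower bounds on shrinking intervals. Conflicts between two criteria were studied by Low [12], for bias and variance, and by Cai, Low and Zhao [2], for integrated and pointwise rates over Besov classes. For a single mean with a variance bound, Catoni [3] obtained the Gaussian constant at a given confidence level; see also van Parys and Zwart [15]. Devroye, Lerasle, Lugosi and Oliveira [5] considered many levels at once. To our knowledge, the risks that one regression estimate can attain on all sets simultaneously have not been determined, even for normal errors.

In Section 2 we introduce a class of functions called profiles, and associate a set function with each assignment of profiles to points. In Section 3 we show that the risks of any estimate are asymptotically at least one such set function. In Section 4 we show that each of them is attained, under a variance bound alone. Section 5 determines which pointwise risks are compatible with a given uniform risk, and which bounds depending only on dimension are attainable. Section 6 gives a lower bound for estimates of the type considered in [13]. Section 7 contains some remarks.

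Limits are taken as $n\to\infty$. Constants and $o(1)$ terms do not depend on the distribution within the class considered. Expectations of nonmeasurable suprema are outer expectations.

## 2. Risks and profiles

Fix $d\ge1$, positive numbers $s,L,\sigma,c_0$, a bounded open set $U\supset[0,1]^d$, and $0<g_0\le1/\mathrm{vol}(U)$. Let $k$ be the largest integer less than $s$. For $f\in C^k(\mathbb R^d)$ put
$$[f]=\max_{|\alpha|=k}\ \sup_{x\ne y}\frac{|D^\alpha f(x)-D^\alpha f(y)|}{|x-y|^{s-k}}.$$
We observe $n$ independent copies of $(X,Y)$. Its law belongs to the class $\mathcal P$ defined by the following conditions: $X$ has a density $g\ge g_0$ on $U$, $[r]\le L$, $|r|\le c_0$, and $\operatorname{var}(Y\mid X)\le\sigma^2$. As in [13], $\{y\}_c$ is the point of $[-c,c]$ nearest to $y$.

Put $\kappa=2s/(2s+d)$ and
$$\omega(t)=\sup\{f(0):[f]\le L,\ \|f\|_2\le t\}.$$
Comparison with Taylor polynomials on unit balls shows that these functions have uniformly bounded derivatives up to order $k$. Thus $\omega$ is finite, and dilation gives $\omega(ct)=c^\kappa\omega(t)$. Let
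$$\eta=\Big(\frac{\log n}{n}\Big)^{1/(2s+d)},\qquad \tau^2=\frac{2\sigma^2}{(2s+d)g_0},\qquad \psi_n=\omega(\tau)\eta^s .$$
The risk of an estimate $T$ on a nonempty subset $B$ of $I=[0,1)^d$ is
$$R_n(T,B)=\psi_n^{-1}\sup_{P\in\mathcal P}\mathrm E\sup_{x\in B}|T(x)-r(x)|. \tag{2.1}$$

Let $M=\lceil n^{1/(2s+d)}/\log n\rceil$, $\delta=1/M$ and $\Lambda=\log M$. Then $\Lambda\sim(\log n)/(2s+d)$ and $\delta/\eta\to\infty$. Divide $I$ into $M^d$ half-open *cells* of side $\delta$. Let $N_n(A)$ be the number of cells meeting $A$, and put
$$\dim_nA=\Lambda^{-1}\log N_n(A)\in[0,d].$$
The upper box dimension is $\overline{\dim}A=\limsup\dim_nA$. The packing dimension $\dim_PA$ is the infimum of $\sup_j\overline{\dim}A_j$ over countable covers $(A_j)$ of $A$; see Falconer [8], Chapter 3. The empty set has dimension zero.

Divide each cell into $J^d$ equal subcells, where $J=\lceil\log^2n\rceil$. Let $z(x)$ be the lower corner of the subcell containing $x$, and let $G$ be the set of these corners. Note that $|x-z(x)|=o(\eta)$ uniformly.

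For $a,b\ge0$ define
$$\Omega(a,b)=2\Big(\frac{\sqrt a+\sqrt b}{2}\Big)^{\kappa}. \tag{2.2}$$
For a real function $f$ on $[0,d]$ write $f^*(a)=\sup_{b\in[0,d]}\{\Omega(a,b)-f(b)\}$. A *profile* is a function $e$ with $e=e^*$. Every profile satisfies
$$e(a)+e(b)\ge\Omega(a,b). \tag{2.3}$$
Profiles are nonnegative, nondecreasing, bounded by $\Omega(d,d)$, and equicontinuous. Hence the set $\mathcal E$ of profiles is totally bounded in the supremum norm. By subadditivity of $t^\kappa$, one example is $\Omega(\cdot,0)$.

LEMMA 2.1. *If a real function $f$ on $S\subset[0,d]$ satisfies (2.3) for $a,b\in S$, then some profile is at most $f$ on $S$.*

PROOF. We follow the construction of the tight span of a metric space (cf. Dress [7]). The function $f$ is nonnegative. Extend it by the value $\Omega(d,d)$ to a function $f_0$ satisfying (2.3) on $[0,d]$. If $f_j$ satisfies (2.3), then so does $f_{j+1}=(f_j+f_j^*)/2$, and $f_{j+1}\le f_j$. Thus $f_j\downarrow e\ge0$ and $f_j^*\uparrow e^*$, which gives $e=e^*$. ∎

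A *field* is a family $\mathbf e=(e_x)_{x\in I}$ of profiles. Its set function is
$$\Phi_n(\mathbf e,B)=\sup_{\emptyset\ne A\subset B}\ \inf_{x\in A}e_x(\dim_nA). \tag{2.4}$$
In particular $\Phi_n(\mathbf e,\{x\})=e_x(0)$. One may think of $e_x(a)\psi_n$ as the error at $x$ that is exceeded with probability about $M^{-a}$.

## 3. A lower bound for the risks on all sets

THEOREM 3.1. *Let $\varepsilon>0$ and $n\ge n_0(\varepsilon)$. For every estimate $T$ there is a field $\mathbf e$ such that*
$$R_n(T,B)\ge\Phi_n(\mathbf e,B)-\varepsilon\qquad\text{for all nonempty }B\subset I.$$

The field is read off from the behaviour of $T$ when a bump of intermediate height is placed among bumps with random signs. Averaging likelihood ratios over many bumps is the usual device in sup-norm lower bounds [6], [11]. Here it is arranged so that the resulting functions of $x$ do not depend on the set.

LEMMA 3.1. *Let $a,b\in[0,d]$ and $\varepsilon>0$. For all large $n$, every estimate $T$ admits functions $m,m'$ on $I$, with $m+m'\ge\Omega(a,b)-\varepsilon$, such that for every nonempty $A\subset I$,*
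$$R_n(T,A)\ge\inf_Am-\varepsilon\quad\text{if }N_n(A)\ge M^a/\log n, \tag{3.1}$$
$$R_n(T,A)\ge\inf_Am'-\varepsilon\quad\text{if }N_n(A)\ge M^b/\log n. \tag{3.2}$$

PROOF. If $a=b=0$, take $m=m'=0$. Otherwise put $c=(\sqrt a+\sqrt b)/2$. There is $F\in C_c^\infty(\mathbb R^d)$ with $F(0)>0$ and
$$[F]\le L,\qquad \|F\|_2<c\tau,\qquad 2F(0)/\omega(\tau)>\Omega(a,b)-\varepsilon .$$
To find it, multiply a nearly extremal function for $\omega(c\tau)$ by a widely dilated smooth cutoff. Since the derivatives up to order $k$ are bounded, this increases the seminorm arbitrarily little. Then mollify, and multiply by a constant slightly below one. Put $\varphi(x)=\eta^sF(x/\eta)$.

Split $G$ into its $J^d$ classes modulo $\delta\mathbb Z^d$. For a class $Z$ and $\xi\in[-1,1]^Z$, let
$$r_\xi=\sum_{z\in Z}\xi_z\varphi(\cdot-z).$$
The supports have diameter $O(\eta)$ and mutual distances at least $\delta/2$, while the $k$-th derivatives are $O(\eta^{s-k})$. Hence $[r_\xi]\le L$ and $|r_\xi|\le c_0$ for large $n$. Take a fixed design density equal to $g_0$ on $U$, and independent $N(0,\sigma^2)$ errors.

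Let $\vartheta=(\sqrt b-\sqrt a)/(2c)$. For $z\in G$, use the class containing $z$, and let $Q_z$ be the law of the data when $\xi_z=\vartheta$ and the other coefficients are independent uniform signs. Put $\bar T=\{T\}_{\varphi(0)}$ and
$$m(x)=\psi_n^{-1}\mathrm E_{Q_{z(x)}}\big(\varphi(0)-\bar T(x)\big),\qquad m'(x)=\psi_n^{-1}\mathrm E_{Q_{z(x)}}\big(\varphi(0)+\bar T(x)\big).$$
Their sum is $2F(0)/\omega(\tau)$, as required.

Let $A$ be as in (3.1). It contains points $x_1,\dots,x_N$ in distinct cells, with $N\ge\max\{1,M^a/(J^d\log n)\}$, such that all $z_j=z(x_j)$ lie in one class $Z$. Let $\mathbb P$ be the joint law of independent uniform signs $(\xi_z)_{z\in Z}$ and data generated from $r_\xi$. Set
$$\ell=\psi_n^{-1}\max_j|\bar T(x_j)-\xi_{z_j}\varphi(0)|.$$
This variable is bounded by a constant. Since $r_\xi(x_j)=\xi_{z_j}\varphi(0)+o(\psi_n)$,
$$\mathrm E_{\mathbb P}(\ell\mid\xi)\le R_n(T,A)+o(1). \tag{3.3}$$

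Let $\mathbb Q_j$ be the joint law under which the recorded sign $\xi_{z_j}$ is $+1$, the other signs are uniform, and the data are generated with $\vartheta$ in place of $\xi_{z_j}$. The data then have law $Q_{z_j}$, so
$$\mathrm E_{\mathbb Q_j}\ell\ge m(x_j). \tag{3.4}$$
If $a=0$, then $\vartheta=1$, and $\mathbb Q_1$ is $\mathbb P$ conditioned on $\xi_{z_1}=1$. In this case (3.3) and (3.4) give (3.1).

Suppose $a>0$. The likelihood ratio $W_j=d\mathbb Q_j/d\mathbb P$ is
$$W_j=2\cdot1\{\xi_{z_j}=1\}\exp(\Delta_j\zeta_j-\Delta_j^2/2),\qquad \Delta_j^2=\frac{a}{c^2\sigma^2}\sum_i\varphi(X_i-z_j)^2 .$$
Under $\mathbb P$, given the design and the signs, the $\zeta_j$ are independent standard normal variables. Hence, given the design, the $W_j$ are independent with mean one.

The law of $\Delta_j$ does not depend on $j$. We have $\operatorname{var}\Delta_j^2=O(n\eta^{4s+d})=o(1)$ and
$$\mathrm E\Delta_j^2\sim2\rho a\Lambda,\qquad \rho=\|F\|_2^2/(c\tau)^2<1.$$
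Under $\mathbb Q_j$ the conditional mean of $\zeta_j$ is $\Delta_j$, so $\Lambda^{-1}\log W_j\to\rho a$ in probability. Choose $a'\in(\rho a,a)$ and split $W_j$ according as it exceeds $M^{a'}$ or not. Bounding the conditional variance of the truncated average gives
$$\mathrm E_{\mathbb P}\Big|\frac1N\sum_jW_j-1\Big|\le\Big(\frac{M^{a'}}N\Big)^{1/2}+2\max_j\mathbb Q_j(W_j>M^{a'})=o(1).$$
As $\ell$ is bounded, $\mathrm E_{\mathbb P}\ell\ge N^{-1}\sum_jm(x_j)-o(1)$. With (3.3) this proves (3.1). None of the error terms depends on $T$ or $A$.

For (3.2), record the sign $-1$ instead, and use $1+\vartheta=\sqrt b/c$ in place of $1-\vartheta=\sqrt a/c$. ∎

PROOF OF THEOREM 3.1. Choose a finite set $S\subset[0,d]$, containing $0$, such that rounding both arguments down to $S$ changes $\Omega$ by at most $\varepsilon$. Apply Lemma 3.1 to each $(a,b)\in S^2$. Give the function $m$ the label $a$, and $m'$ the label $b$. This produces $K=2(\#S)^2$ labelled functions.

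Let $f_x(t)$ be the largest value at $x$ of those functions whose label is at most $t$. Then $f_x+\varepsilon$ satisfies (2.3). By Lemma 2.1 there is a profile $e_x\le f_x+\varepsilon$.

Let $\emptyset\ne A\subset B$ and $t=\dim_nA$. Partition $A$ according to which function attains $f_x(t)$. One part $A'$ meets at least $M^t/K$ cells. For large $n$, Lemma 3.1 gives
$$R_n(T,B)\ge R_n(T,A')\ge\inf_{x\in A'}f_x(t)-\varepsilon\ge\inf_{x\in A}e_x(t)-2\varepsilon .$$
Take the supremum over $A$, and replace $\varepsilon$ by $\varepsilon/2$. ∎

*Remark 3.1.* The proof uses only normal errors, a known design density constant on $U$, and infinitely differentiable $r$. The lower bounds in Sections 3–5 therefore hold for this subclass.

## 4. Retracted estimates attaining the bound

THEOREM 4.1. *Let $\varepsilon>0$ and $n\ge n_0(\varepsilon)$. For every field $\mathbf e$ there is an estimate $T$ such that*
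$$R_n(T,B)\le\Phi_n(\mathbf e,B)+\varepsilon\qquad\text{for all nonempty }B\subset I.$$

By Theorem 3.1, these estimates form an asymptotically complete class. The proof rests on three lemmas. The first allows different probabilities in the two tails. Its elementary inequality interpolates between that of Catoni [3], the case $\lambda=\nu$, and that of Delyon [4], the limit $\nu/\lambda\to0$.

LEMMA 4.1. *Let $p,q,v>0$ and $u\in\mathbb R$. There is a statistic $S$ such that, for all independent $Z_1,\dots,Z_n$ with $\sum\mathrm EZ_i^2\le v$ and with $\mu=\sum\mathrm EZ_i$,*
$$P(S-\mu>u)\le e^{-p},\qquad P\big(S-\mu<u-\sqrt{2pv}-\sqrt{2qv}\big)\le e^{-q}.$$

PROOF. Put $\lambda=\sqrt{2p/v}$, $\nu=\sqrt{2q/v}$, $A_1=\lambda(2\lambda+\nu)/6$ and $A_2=\nu(\lambda+2\nu)/6$. The polynomials
$$P_1(x)=1+\lambda x+A_1x^2,\qquad P_2(x)=1-\nu x+A_2x^2$$
have negative discriminants, so they are positive. Direct calculation gives
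$$(\nu\log P_1+\lambda\log P_2)'(x)=\frac{2(\lambda+\nu)A_1A_2\,x^3}{P_1(x)P_2(x)} .$$
Hence $P_1^\nu P_2^\lambda\ge1$. For $S_0=\lambda^{-1}\sum\log P_1(Z_i)$ we obtain
$$\mathrm Ee^{\lambda S_0}=\prod\mathrm EP_1(Z_i)\le e^{\lambda\mu+A_1v},\qquad \mathrm Ee^{-\nu S_0}\le\prod\mathrm EP_2(Z_i)\le e^{-\nu\mu+A_2v}.$$
Thus $S_0-\mu$ exceeds $u_1=(A_1v+p)/\lambda$ with probability at most $e^{-p}$. It falls below $-u_2=-(A_2v+q)/\nu$ with probability at most $e^{-q}$. Since $u_1+u_2=\sqrt{2pv}+\sqrt{2qv}$, we may take $S=S_0-u_1+u$. ∎

Extend the lattice of subcells to $\mathbb R^d$. Let $D_n$ be the event that each subcell contained in $U$ has at least $(1-1/\log n)ng_0(\delta/J)^d$ design points. Chernoff's inequality gives $P(D_n^c)=O(n^{-2})$. The next lemma is the optimal recovery argument of [6], applied to the observed design.

LEMMA 4.2. *Fix $c>0$. For large $n$, on $D_n$ and for each $z\in G$, there are weights $w_i$ depending only on the design, vanishing when $|X_i-z|>\delta$, such that $\sum w_i=1$ and*
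$$\beta(w)+c\sigma\sqrt{2\Lambda}\,|w|\le(c^\kappa+o(1))\psi_n. \tag{4.1}$$
*Here $\beta(w)=\sup_{[f]\le L}|f(z)-\sum w_if(X_i)|$, and $|w|$ is the Euclidean norm. The error term is uniform in $z$ and in the design.*

PROOF. Let $f_X$ be the vector of values $f(X_i)$ with $|X_i-z|\le\delta$. Put $\rho=c\sigma\sqrt{2\Lambda}$ and
$$\omega_z=\sup\{f(z):[f]\le L,\ |f_X|\le\rho\}.$$
We first show that $\omega_z\le(c^\kappa+o(1))\psi_n$.

Take any sequence of designs in $D_n$, points $z_n$ and feasible functions $f_n$. Put $F_n(y)=\eta^{-s}f_n(z_n+\eta y)$. Let $\mu_n$ give mass $(ng_0\eta^d)^{-1}$ to each point $(X_i-z_n)/\eta$ with $|X_i-z_n|\le\delta$. Then
$$[F_n]\le L,\qquad \limsup\int F_n^2\,d\mu_n\le c^2\tau^2.$$
By the definition of $D_n$, we have $\liminf\int H_n^2\,d\mu_n\ge\int H^2$ whenever continuous functions $H_n$ converge locally uniformly to $H$.

The numbers $\max_{|\alpha|\le k}|D^\alpha F_n(0)|$ are bounded. Otherwise, dividing $F_n$ by them and using the Arzelà–Ascoli theorem, we would obtain a nonzero polynomial with zero $L_2$ norm. So every subsequence of $(F_n)$ has a further subsequence converging in $C^k_{\rm loc}$. Its limit $F$ satisfies $[F]\le L$ and $\|F\|_2\le c\tau$. Thus $\limsup F_n(0)\le\omega(c\tau)$, which is the claim.

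The functional $(f,f_X)\mapsto f(z)$ has norm $\omega_z$ for the seminorm $\max\{[f]/L,|y|/\rho\}$ on pairs $(f,y)$. By the Hahn–Banach theorem it extends, with the same norm, to a functional $l(f)+\langle w,y\rangle$ on all pairs. Then $l(f)=f(z)-\langle w,f_X\rangle$, and $\beta(w)+\rho|w|\le\omega_z$. Since constants have seminorm zero, $\sum w_i=1$. The shortest minimizer of $\beta(w)+\rho|w|$ is a measurable choice. ∎

LEMMA 4.3. *Let $e\in\mathcal E$ and $\varepsilon>0$. There are $\gamma>0$ and estimates $T^{e,\varepsilon}$ such that, for large $n$, all $P\in\mathcal P$ and all nonempty $B\subset I$,*
$$\mathrm E\Big(\sup_B|T^{e,\varepsilon}-r|-\big(e(\dim_nB)+\varepsilon\big)\psi_n\Big)_+^2\le n^{-\gamma}\psi_n^2 . \tag{4.2}$$

PROOF. Off $D_n$ let the estimate be zero. On $D_n$ we condition on the design.

*Estimates at a point.* Let $z\in G$, $a,b>0$, $t,y\in\mathbb R$ and $\bar\sigma\ge\sigma$. Take the weights of Lemma 4.2 with $c=(\sqrt a+\sqrt b)/2$. Apply Lemma 4.1 with
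$$Z_i=w_i(Y_i-y),\quad v=\bar\sigma^2|w|^2,\quad p=a\Lambda,\quad q=b\Lambda,\quad u=t\psi_n-\beta(w),$$
and add $y$ to the result. Suppose that $\sigma^2+(r(X_i)-y)^2\le\bar\sigma^2$ whenever $w_i\ne0$. By (4.1), the statistic $S$ so obtained satisfies
$$\begin{aligned}&P\big(S-r(z)>t\psi_n\big)\le M^{-a},\\ &P\big(S-r(z)<[\,t-(\bar\sigma/\sigma)(\Omega(a,b)+o(1))\,]\psi_n\big)\le M^{-b}.\end{aligned} \tag{4.3}$$

*A pilot estimate.* Use (4.3) with $t=y=0$, $\bar\sigma^2=\sigma^2+c_0^2$ and $a=b=5(2s+d)$. As $\#G\le n$, with probability $1-O(n^{-2})$ the resulting statistics are all within $C_1\psi_n$ of $r$ on $G$.

Fix a sequence that is dense, for locally uniform convergence, in $\{f:[f]\le L,\ |f|\le c_0\}$. Let $\tilde r$ be its first member within $(C_1+1)\psi_n$ of these statistics on $G$, or zero if there is none.

On the event just described, $f=\tilde r-r$ has $[f]\le2L$ and is $O(\psi_n)$ on $G$. Its Taylor polynomial at $z\in G$ is then $O(\psi_n)$ at the grid points within distance $\eta$ of $z$. The mesh is $o(\eta)$, so equivalence of norms on polynomials gives $D^\alpha f(z)=O(\psi_n\eta^{-|\alpha|})$ for $|\alpha|\le k$. Consequently, with probability $1-O(n^{-2})$,
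$$\sup_I|\tilde r-r|\le C_2\psi_n,\qquad \sup_{x\in I}|(\tilde r-r)(x)-(\tilde r-r)(z(x))|=o(\psi_n). \tag{4.4}$$

*Combining the levels.* Choose $\theta>0$, with $d/\theta$ an integer, such that
$$\Omega(a+2\theta,b+2\theta)\le\Omega(a,b)+\varepsilon/3\qquad\text{on }[0,d]^2.$$
Let $\mathcal A=\{0,\theta,\dots,d\}$. For $a,b\in\mathcal A$, let $S_{ab}(z,y)$ be the statistic in (4.3) with levels $a+2\theta$ and $b+2\theta$, with $t=e(a)$, and with $\bar\sigma^2=\sigma^2+4/\log^2n$.

Our regression functions are uniformly Hölder of order $\min(s,1)$. So for large $n$ the condition for (4.3) holds whenever $|y-r(z)|\le1/\log n$. For such $y$, (2.3) gives
$$P\big(S_{ab}-r(z)>e(a)\psi_n\big)\le M^{-a-2\theta},\qquad P\big(S_{ab}-r(z)<-(e(b)+\varepsilon/2)\psi_n\big)\le M^{-b-2\theta}.$$
Put $S(z,y)=\min_a\max_bS_{ab}(z,y)$; compare the aggregation in Juditsky and Nemirovski [10]. For each $a$ we have $\min_bS_{ba}\le S\le\max_bS_{ab}$. Therefore
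$$P\big(|S(z,y)-r(z)|>(e(a)+\varepsilon/2)\psi_n\big)\le2(\#\mathcal A)M^{-a-2\theta}. \tag{4.5}$$

Let $\hat y(z)$ be the multiple of $1/\log n$ nearest to $\tilde r(z)$. With $z=z(x)$, define
$$T^{e,\varepsilon}(x)=\tilde r(x)+\{S(z,\hat y(z))-\tilde r(z)\}_{C_2\psi_n}.$$
Under (4.4), the error at $x$ is at most $2C_2\psi_n$, and also at most $|S(z,\hat y(z))-r(z)|+o(\psi_n)$. Moreover $\hat y(z)$ is one of at most three multiples of $1/\log n$ lying within $1/\log n$ of $r(z)$.

Let $a$ be $\dim_nB$ rounded down to $\mathcal A$. Sum (4.5) over these values of $y$ and over the at most $J^dN_n(B)$ points $z(x)$, $x\in B$. The probability that (4.4) holds and the positive part in (4.2) is nonzero is thus $O(J^dM^{-\theta})$. The error is always bounded by a constant. Hence the left side of (4.2) is $O(\psi_n^2J^dM^{-\theta}+n^{-2})$. ∎

PROOF OF THEOREM 4.1. Fix profiles $e_1,\dots,e_K$. For a partition $I_1,\dots,I_K$ of $I$, let $T=T^{e_i,\varepsilon}$ on $I_i$. By (4.2), uniformly in the partition and in $B$,
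$$R_n(T,B)\le\max_{i:\,B\cap I_i\ne\emptyset}e_i(\dim_n(B\cap I_i))+\varepsilon+o(1). \tag{4.6}$$
Now let the $e_i$ form an $\varepsilon$-net of $\mathcal E$, and choose the partition so that $\|e_x-e_i\|_\infty\le\varepsilon$ on $I_i$. Taking $A=B\cap I_i$ in (2.4) shows that the maximum in (4.6) is at most $\Phi_n(\mathbf e,B)+\varepsilon$. Replace $\varepsilon$ by $\varepsilon/3$. ∎

COROLLARY 4.1. *Uniformly over nonempty $B\subset I$,*
$$\inf_TR_n(T,B)=(\dim_nB)^{\kappa/2}+o(1).$$

PROOF. By (2.3), every profile has $e(a)\ge a^{\kappa/2}$. By Lemma 2.1, equality can be attained at any one $a$. Apply Theorems 3.1 and 4.1. ∎

For $d=1$ and $B=I$ this is the constant of [6] and [11].

## 5. Pointwise and uniform risks of one estimate

Let $B\subset I$ be nonempty, let $D=\overline{\dim}B$, and fix $u\ge D^{\kappa/2}$. We consider sequences of estimates with
$$\limsup R_n(T_n,B)\le u. \tag{5.1}$$
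By Corollary 4.1, no value $u<D^{\kappa/2}$ is possible. For $t\ge0$ put
$$\alpha(t)=2^{-d/s}(u+t)^{2/\kappa},$$
so that $\Omega(a,0)\le u+t$ if and only if $a\le\alpha(t)$.

THEOREM 5.1. *Let $\pi:B\to[0,\infty]$ be any function. There is a sequence satisfying (5.1) and $\limsup R_n(T_n,\{x\})\le\pi(x)$ for every $x\in B$ if and only if*
$$\dim_P\{x\in B:\pi(x)\le t\}\le\alpha(t)\qquad\text{for all }t\ge0. \tag{5.2}$$

PROOF. Theorem 3.1 and (2.3) give, uniformly in $T$ and in nonempty $A\subset B$,
$$R_n(T,B)+\sup_{x\in A}R_n(T,\{x\})\ge\Omega(\dim_nA,0)-o(1). \tag{5.3}$$
Suppose the sequence exists, and let $t'>t$. The sets
$$A_j=\{x\in B:R_n(T_n,\{x\})\le t'\text{ for all }n\ge j\}$$
cover $\{\pi\le t\}$. By (5.3), $\overline{\dim}A_j\le\alpha(t')$. Letting $t'\downarrow t$ gives (5.2).

Conversely, assume (5.2). Since $\alpha$ is strictly increasing, for each rational $t>0$ the set $\{\pi<t\}$ is a countable union of sets of upper box dimension at most $\alpha(t)$. Enumerate all these sets, together with their values of $t$, as $(A_i,t_i)$, $i\ge1$.

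We have $\overline{\dim}A_i\le\min\{D,\alpha(t_i)\}$. So Lemma 2.1 provides profiles with $e_i(0)\le t_i$ and $e_i(\overline{\dim}A_i)\le u$. It also provides $e_0$ with $e_0(D)\le u$.

Fix $K$. At $x$ use $T^{e_i,1/K}$, where $i$ minimizes $t_i$ among the indices $1\le i\le K$ with $x\in A_i$. Take $i=0$ if there is no such index. By (4.6), for large $n$ the risk on $B$ is at most $u+2/K$, and the risk at each $x$ is at most
$$\min\{t_i:i\le K,\ x\in A_i\}+2/K.$$
This bound tends to $\pi(x)$ as $K\to\infty$. It remains to let $K$ increase slowly enough with $n$. ∎

THEOREM 5.2. *For $E\subset B$ the following are equivalent.*

(i) *Some sequence satisfies (5.1) and, at each $x\in E$,*
$$\sup_{P\in\mathcal P}\mathrm E(T_n(x)-r(x))^2=O(n^{-2s/(2s+d)}).$$

(ii) *$E$ is a countable union of sets of upper box dimension at most $2^{-d/s}u^{2/\kappa}$.*

*Under* (ii), *for any estimates $S_n$ there is a sequence satisfying (5.1) such that, at each $x\in E$ and uniformly over $\mathcal P$,*
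$$\mathrm E(T_n(x)-r(x))^2\le\mathrm E(S_n(x)-r(x))^2+o(n^{-2s/(2s+d)}). \tag{5.4}$$

PROOF. Assume (i). Let $E_j$ consist of the points of $E$ at which the maximal mean square error is at most $jn^{-\kappa}$ for all $n\ge j$. These sets cover $E$, and $\sup_{x\in E_j}R_n(T_n,\{x\})\to0$. By (5.3), $\overline{\dim}E_j\le\alpha(0)$.

Assume (ii), and write $E$ as an increasing union of sets $E_K$ with $\overline{\dim}E_K\le\alpha(0)$. Fix $K$, and let $V=T^{e,1/K}$ with $e=\Omega(\cdot,0)$. On $E_K$ use the retraction
$$T=V+\{S_n-V\}_{\psi_n/K}.$$
Elsewhere use $T^{e_0,1/K}$, with $e_0$ as in the preceding proof. By (4.6), the risk on $B$ is at most $u+2/K+o(1)$. On $E_K$,
$$|T-r|\le\max\{|S_n-r|,\ (|V-r|-\psi_n/K)_+\}.$$
Since $e(0)=0$, (4.2) bounds the mean square of the second entry by $n^{-\gamma}\psi_n^2=o(n^{-\kappa})$. Letting $K$ increase slowly gives (5.1) and (5.4).

To obtain (i), take for $S_n$ the following local polynomial estimate. Divide a cube of side $n^{-1/(2s+d)}$ around $x$ into a large fixed number of equal subcubes. Select from each the same number of observations, a small constant times $n^\kappa$. Fit a polynomial of degree $k$ by least squares, and retract its value at $x$ to $[-c_0,c_0]$. If a subcube has too few observations, which has exponentially small probability, use zero. The rescaled normal matrix is uniformly well conditioned, so the squared bias and the variance are $O(n^{-\kappa})$. ∎

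*Remark 5.1.* For an asymptotically minimax sequence on $I$ we have $u=d^{\kappa/2}$, and the critical dimension is $2^{-d/s}d$. Thus (i) holds if $\dim_PE<2^{-d/s}d$ and fails if $\dim_PE>2^{-d/s}d$. On the line, such a sequence can keep the optimal pointwise rate throughout the middle-third Cantor set when $s=2$, but not when $s=1$. In (5.4), $S_n$ may be either of the estimates of [13].

THEOREM 5.3. *Let $f$ be a real function on $S\subset[0,d]$. There is a sequence with*
$$\limsup R_n(T_n,B)\le f(\overline{\dim}B)$$
*for every nonempty $B\subset I$ with $\overline{\dim}B\in S$ if and only if $f(a)+f(b)\ge\Omega(a,b)$ for all $a,b\in S$.*

PROOF. Sufficiency follows from Lemma 2.1 and Theorem 4.1, applied to a constant field with $\varepsilon$ tending slowly to zero.

Suppose that $2\gamma=\Omega(a,b)-f(a)-f(b)>0$, and let $(T_n)$ be any sequence. Take the fields of Theorem 3.1, with errors tending to zero. At each $x$, either $e_x(a)\ge f(a)+\gamma$ or $e_x(b)\ge f(b)+\gamma$. By symmetry we may assume that
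$$V_n=\{x:e_x(a)\ge f(a)+\gamma\}$$
meets at least half of the cells for infinitely many $n$.

Choose $A\subset I$ with box dimension $a$, and let $A_n\subset A$ contain one point from each cell meeting $A$. Translate modulo one by a vector $y$ uniform on $I$. For the above $n$, the proportion of $A_n+y$ lying in cells that meet $V_n$ has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. Hence some $y$ has this property for infinitely many $n$. Keep a subsequence of these $n$ along which $M$ at least doubles.

Let $C_n$ contain one point of $V_n$ from each cell that meets both $V_n$ and $A_n+y$. A cell holds at most $2^d$ points of $A_n+y$, so $C_n\neq\emptyset$ and $\dim_nC_n\to a$. Put
$$B=(A+y)\cup\bigcup_nC_n,$$
the union being over the subsequence.

At scale $\varrho$, the sets $C_n$ with $\delta\le\varrho$ lie within $O(\varrho)$ of $A+y$. The others contain at most $\varrho^{-a-o(1)}$ points in all. Thus $\overline{\dim}B=a$. By Theorem 3.1 and the equicontinuity of profiles, along the subsequence,
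$$R_n(T_n,B)\ge\inf_{x\in C_n}e_x(\dim_nC_n)-o(1)\ge f(a)+\gamma-o(1).$$
So the proposed bound fails for $B$. ∎

*Remark 5.2.* Strict concavity gives $\Omega(a,b)>a^{\kappa/2}+b^{\kappa/2}$ for $a\ne b$. No sequence therefore attains the constants $(\overline{\dim}B)^{\kappa/2}$ on all sets of two different dimensions.

For a countable family $B_1,B_2,\dots$ there is no such conflict. At stage $K$, use at $x$ a profile with $e(a)=a^{\kappa/2}$, where $a$ is the least upper box dimension among those of $B_1,\dots,B_K$ that contain $x$. By (4.6), letting $K$ increase slowly gives $\limsup R_n(T_n,B_j)\le(\overline{\dim}B_j)^{\kappa/2}$ for every $j$.

## 6. A lower bound for retracted kernel estimates

Whatever the kernel and the two windowwidths, the estimates of [13] have the form
$$T(x)=\Big\{\sum_iw_i(x)Y_i\Big\}_{c(x)}, \tag{6.1}$$
with weights depending only on the design. The weights are taken to be zero when the denominator vanishes. We assume $c(x)\ge c_0$.

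THEOREM 6.1. *There are $\varrho_0,c_1>0$ with the following property. Suppose that $B\subset I$ contains $N$ points at mutual distances at least $2\varrho$, where $\varrho\le\varrho_0$, $n\varrho^d\ge1$ and $n\varrho^{2s+d}\le N$. Then every estimate (6.1) satisfies*
$$\sup_{P\in\mathcal P}\mathrm E\sup_B|T-r|\ge c_1\varrho^s .$$
*In particular, this risk is at least $n^{-s/(2s+d+a)-o(1)}$ if $B$ has box dimension $a$. It is at least a constant times $n^{-s/(2s+2d)}$ if $B=I$ and $n$ is large.*

PROOF. Let $g=g_0$ on $U$. Let $x_1,\dots,x_N$ be the points, and put $\mathcal J_j=\{i:|X_i-x_j|<\varrho\}$. These index sets are disjoint. Call $j$ *good* if
$$\sum_{i\in\mathcal J_j}|w_i(x_j)|\ge\tfrac12\qquad\text{and}\qquad\#\mathcal J_j\le Kn\varrho^d.$$
By Markov's inequality, a constant $K\ge1$ can be chosen so that the second condition fails with probability at most $1/8$.

Suppose the first condition fails with probability greater than $1/8$ for some $j$. Take a smooth nonzero $\phi$ supported in the open unit ball, with $[\phi]\le L$ and $0\le\phi\le\phi(0)$. The model $Y=\varrho^s\phi((X-x_j)/\varrho)$ then gives expected error at least $\phi(0)\varrho^s/16$ at $x_j$.

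Otherwise, with probability at least $1/2$, at least half of the $j$ are good. Put $H=4Kn\varrho^d$ and $v=\sigma\varrho^s/\sqrt{8K}$. Let $Y$ be symmetric and independent of $X$, with $|Y|/v\in\{0\}\cup[1,H]$ and
$$P(|Y|\ge vy)=\frac1{Ny}\qquad(1\le y\le H).$$
Then $r=0$ and $\mathrm EY^2\le2Hv^2/N\le\sigma^2$.

Condition on a design for which at least half of the $j$ are good. For good $j$, the weights in $\mathcal J_j$ of modulus below $1/H$ have total modulus at most $1/4$. Each remaining weight satisfies
$$P(|w_i(x_j)Y_i|\ge v)\ge\min\{1,|w_i(x_j)|\}/N.$$
Summed over good $j$ and $i\in\mathcal J_j$, these probabilities total at least $1/8$. The events are independent, so one of them occurs with probability at least $1-e^{-1/8}$.

Given the moduli of the responses, choose such a pair $(i,j)$. For at least one of the two signs of $Y_i$, the whole weighted sum at $x_j$ has modulus at least $v$. Since $v\le c_0$ for small $\varrho_0$, the risk is at least $v(1-e^{-1/8})/4$.

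For the last two assertions, take $\varrho=n^{-1/(2s+d+a)-\varepsilon}$ with small $\varepsilon>0$, or a small multiple of $n^{-1/(2s+2d)}$, respectively. ∎

## 7. Some concluding remarks

On an interval, Theorem 6.1 shows that no choice of kernel, windowwidths or retraction level $c(x)\ge c_0$ gives the estimates of [13] a maximal uniform risk of smaller order than $n^{-s/(2s+2)}$, if the kernel and windowwidths do not depend on the responses. This holds even for a uniform design. Retraction is nevertheless an effective tool when its interval is short and is centred at a robust estimate, as the proof of Theorem 5.2 shows.

All our lower bounds concern maximal risk over a class, and make no assertion about one fixed distribution. The description in Theorems 3.1 and 4.1 is accurate to $o(\psi_n)$, so it does not distinguish smaller risks on sets of dimension zero. Finally, the estimates of Section 4 use $s$, $L$, $\sigma$, $c_0$ and $g_0$. We have not determined the attainable set functions when these are unknown.
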